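\documentclass[]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=purple, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Weighted Fair and Efficient Allocations for Bivalued Goods:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liu and Zhang (2026) showed that a WEFX (weighted envy-free up to any good) and fPO (fractionally Pareto optimal) allocation can be found in polynomial time when valuations are additive and every value of a good is one of two positive numbers common to all agents. Their algorithm has two stages, and its analysis rests on six invariants. We give a short, self-contained proof that uses one loop and one invariant. It covers arbitrary positive weights and any ratio between the two values, and the running time is $O(nm(n+m))$ for $n$ agents and $m$ goods. Changing one line of the algorithm also recovers their theorem on WEQX (weighted equitable up to any good) and fPO allocations for the same instances.
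\end{abstract}

\section{Introduction}

A basic question in fair division is when $m$ indivisible goods can be divided among $n$ agents both fairly and efficiently. A prominent fairness criterion is envy-freeness up to any good (EFX) \cite{CKM16}, under which nobody prefers a proper subset of another agent's bundle to her own bundle. Its weighted form, WEFX, allows the agents to have unequal entitlements. Efficiency is usually expressed by Pareto optimality (PO), or by the stronger requirement that not even a fractional allocation is a Pareto improvement (fPO).

We consider \emph{bivalued} instances, in which valuations are additive and each agent values each good at $1$ or $k$, for a common number $k>1$. For equal weights, Amanatidis et al.~\cite{ABF21} obtained EFX and PO allocations by maximizing Nash welfare. Garg and Murhekar \cite{GM21} proposed a Fisher market algorithm for EFX and fPO, and Bu et al.~\cite{BLL24} gave a polynomial-time algorithm based on matchings. Liu and Zhang \cite{LZ26} found an instance on which the algorithm of \cite{GM21} runs forever. They went on to prove the following theorem, with running time $O(\min\{k,m\}n^2m^2)$. Our purpose is to give a simpler proof, which also yields the smaller bound stated here.

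\begin{theorem}
\label{thm: WEFX}
For additive valuations with values in $\{1,k\}$, where $k>1$, and arbitrary positive weights, a WEFX and fPO allocation exists and can be computed in $O(nm(n+m))$ time.
\end{theorem}

The proof in \cite{LZ26} repairs a complete allocation. A first stage balances a welfare-maximizing allocation and sorts the agents into groups. A second stage raises prices group by group and moves goods between groups while preserving six invariants. Fairness is then derived from the final prices by a case analysis.

We instead start with empty bundles and unit prices, and repeatedly serve the agent who spends least relative to her weight. No bundle ever decreases in size, so termination is a matter of counting. We need no groups and maintain no fairness invariant. To bound the envy toward an agent $j$, we evaluate her \emph{final} bundle at the prices \emph{of the last round in which her bundle grew}. She was a least spender in that round, and WEFX follows from one chain of inequalities. The same argument gives the second algorithmic result of \cite{LZ26}, on weighted equitability up to any good (WEQX).

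\begin{theorem}
\label{thm: WEQX}
For additive valuations with values in $\{1,k\}$, where $k>1$, and arbitrary positive weights, a WEQX and fPO allocation exists and can be computed in $O(nm(n+m))$ time.
\end{theorem}

The ingredients of the algorithm are known. Its closest ancestor is the Bivalued Yankee Swap of Cousins, Viswanathan and Zick \cite{CVZ23}, which builds on \cite{VZ23}. That algorithm also grows an allocation along augmenting paths, and offers an agent low-valued goods once her search for a high-valued one fails. It optimizes objectives such as Nash welfare and leximin when $k$ is an integer. Ours can be viewed as a variant in which prices decide who moves next. The alternation between augmenting and raising prices goes back to the Hungarian method \cite{Kuhn55}. Bounding envy through spending is the approach of Barman et al.~\cite{BKV18}, and price rises by a factor of $k$ are used in \cite{GM21,LZ26}. While all prices equal $1$, our order of turns is the weighted picking sequence of Chakraborty et al.~\cite{CISZ}. A price rise delays an agent's next turn, much as freezing does in \cite{ABF21,BLL24}, and looking at an agent's last turn is familiar from the greedy algorithm for equitability \cite{GMT14}.

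Recently, Davidiuk and Ignatiev \cite{DI26} obtained EFX and PO for equal weights when the two positive values may depend on the agent. They too begin with empty bundles and keep unallocated goods at price $1$, but they adjust prices so that a fairness certificate holds at every step. What we add to these works is the combination of the least-spender rule with a comparison at past prices (Lemma~\ref{lem: last round}), which makes such a certificate unnecessary when $k$ is common. None of the cited results is used in our proofs.

\paragraph{Paper Structure.} Section~\ref{sec: pre} fixes the definitions. Sections~\ref{sec: WEFX} and~\ref{sec: WEQX} prove Theorems~\ref{thm: WEFX} and~\ref{thm: WEQX}, and Section~\ref{sec: conclusion} concludes. The two appendices are not needed for these theorems. Appendix~\ref{sec: example} works through an example, and Appendix~\ref{sec: binary} treats WEFX when the lower value is $0$, a case that \cite{LZ26} sets aside.

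\section{Preliminaries}
\label{sec: pre}

Let $N$ be a set of $n\geq 1$ agents and $M$ a set of $m\geq 1$ goods. Agent $i$ has a weight $w_i>0$ and a value $v_i(e)\in\{1,k\}$ for each good $e$, where $k>1$ need not be an integer. As in \cite{LZ26}, any two common values $a>b>0$ are brought to this form by dividing by $b$. For $S\subseteq M$ we write $v_i(S)=\sum_{e\in S}v_i(e)$. Running times count arithmetic operations and comparisons.

A \emph{partial allocation} $X=(X_i)_{i\in N}$ consists of pairwise disjoint subsets of $M$. A good that lies in none of them is \emph{free}, and $X$ is an \emph{allocation} if no good is free.

\begin{definition}[WEFX and WEQX]
An allocation $X$ is \emph{WEFX} if the first inequality below holds for all $i,j\in N$ and $e\in X_j$. It is \emph{WEQX} if the second one does:
\[
\frac{v_i(X_j\setminus\{e\})}{w_j}\leq\frac{v_i(X_i)}{w_i},
\qquad\qquad
\frac{v_j(X_j\setminus\{e\})}{w_j}\leq\frac{v_i(X_i)}{w_i}.
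\]
\end{definition}

\begin{definition}[fPO]
A \emph{fractional allocation} $Y$ gives agent $i$ a share $y_{i,e}\geq 0$ of each good $e$, where $\sum_i y_{i,e}=1$. Her utility is $v_i(Y_i)=\sum_e y_{i,e}v_i(e)$. An allocation $X$ is \emph{fPO} if no such $Y$ satisfies $v_i(Y_i)\geq v_i(X_i)$ for all $i$ with at least one strict inequality.
\end{definition}

\paragraph{Fisher Market.} We attach a price $p(e)>0$ to each good and a \emph{rate} $\alpha_i>0$ to each agent, and put $p(S)=\sum_{e\in S}p(e)$. A \emph{least spender} is an agent who minimizes $p(X_i)/w_i$.

\begin{definition}[Equilibrium]
For a partial allocation $X$, the triple $(X,p,\alpha)$ is an \emph{equilibrium} if
\begin{equation}
\label{eq: equilibrium}
v_i(e)\leq \alpha_i\, p(e)\quad\text{for all } i\in N \text{ and } e\in M,\quad\text{with equality whenever } e\in X_i.
\end{equation}
\end{definition}

In market language, each agent holds only goods of maximum bang-per-buck. Note that $v_i(X_i)=\alpha_i\,p(X_i)$ in an equilibrium. The next lemma is the standard First Welfare Theorem.

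\begin{lemma}
\label{lem: fPO}
If $(X,p,\alpha)$ is an equilibrium and no good is free, then $X$ is fPO.
\end{lemma}

\begin{proof}
By \eqref{eq: equilibrium}, every fractional allocation $Y$ satisfies
\[
\sum_{i}\frac{v_i(Y_i)}{\alpha_i}\leq\sum_{i,e}y_{i,e}\,p(e)=p(M)=\sum_{i}\frac{v_i(X_i)}{\alpha_i}.
\]
A Pareto improvement would make the left side strictly larger than the right side.
\end{proof}

\section{WEFX and fPO Allocations}
\label{sec: WEFX}

This section proves Theorem~\ref{thm: WEFX}. Throughout Algorithm~\ref{alg: main}, all prices and rates lie in $\{1,k\}$, and goods move along the following graph.

\begin{definition}[Transfer Graph]
The \emph{transfer graph} $G$ of $(X,p,\alpha)$ is the directed graph on $N\cup M$ with an edge $i\to e$ whenever $p(e)=1$ and $v_i(e)=\alpha_i$, and an edge $e\to i$ whenever $e\in X_i$.
\end{definition}

\begin{algorithm}[ht]
\caption{A WEFX and fPO allocation by augmenting paths}
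\label{alg: main}
\begin{algorithmic}[1]
\REQUIRE Weights $w_i>0$ and values $v_i(e)\in\{1,k\}$ for $i\in N$ and $e\in M$
\STATE Set $X_i\gets\emptyset$ and $\alpha_i\gets k$ for all $i\in N$, and $p(e)\gets 1$ for all $e\in M$
\WHILE{some good is free}
\STATE Choose an agent $\ell$ minimizing $p(X_\ell)/w_\ell$ \label{line: select}
\IF{the current graph $G$ has a simple path $\ell=i_1\to e_1\to i_2\to\cdots\to i_s\to e_s$ with $e_s$ free}
\STATE Move $e_r$ to the bundle of $i_r$, for $r=1,\ldots,s$ \hfill(\emph{transfer round})
\ELSE
\STATE Let $C$ be the set of agents and goods reachable from $\ell$ in $G$, including $\ell$
\STATE Set $p(e)\gets k$ for all goods $e\in C$ and $\alpha_i\gets 1$ for all agents $i\in C$ \hfill(\emph{price-rise round})
\ENDIF
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

A \emph{round} is one iteration of the loop. Ties between agents and between paths may be broken in any way.

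\paragraph{The Properties of Algorithm~\ref{alg: main}.}
We need a single invariant, which is verified at the end of this section.

\begin{invariant}[Equilibrium Invariant]
\label{inv: equilibrium}
The triple $(X,p,\alpha)$ satisfies \eqref{eq: equilibrium}, and every free good has price $1$.
\end{invariant}

\begin{observation}
\label{obs: rise}
If Invariant~\ref{inv: equilibrium} holds at the start of a price-rise round, then every agent $i\in C$ has $\alpha_i=k$ at that moment.
\end{observation}

\begin{proof}
Let $f$ be a free good, so $p(f)=1$. If $\alpha_i=1$, then \eqref{eq: equilibrium} forces $v_i(f)=1$, so $i\to f$ is an edge. Then $f$ is reachable from $\ell$, and the round would be a transfer round.
\end{proof}

\begin{observation}
\label{obs: transfer}
A transfer round increases $|X_\ell|$ by one and preserves the size of every other bundle. Once a good has price $k$, it never moves again. No utility $v_i(X_i)$ ever decreases.
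\end{observation}

\begin{proof}
Goods move only in transfer rounds. There, $\ell$ gains $e_1$, and each $i_r$ with $r\geq 2$ exchanges $e_{r-1}$ for $e_r$, which gives the first claim. All these goods have price $1$ by the definition of $G$. This gives the second claim because prices never fall, and the third because $v_i(X_i)=\alpha_i\,p(X_i)$ and a transfer round changes no price or rate.
\end{proof}

Write $X^*$ for the output. The following lemma is the heart of the proof.

\begin{lemma}
\label{lem: last round}
Let $e\in X_j^*$, and let $(X,p,\alpha)$ be the state at the start of the last transfer round with $\ell=j$. Then
\[
v_i(X_j^*\setminus\{e\})\leq\alpha_i\,p(X_j)\qquad\text{for all } i\in N.
\]
\end{lemma}

\begin{proof}
By Observation~\ref{obs: transfer}, this round exists, $|X_j^*|=|X_j|+1$, and the bundles $X_j^*$ and $X_j$ contain the same goods $g$ with $p(g)=k$. Every other good has $p(g)=1$, so $p(X_j^*)=p(X_j)+1$. Now \eqref{eq: equilibrium} and $p(e)\geq 1$ give $v_i(X_j^*\setminus\{e\})\leq\alpha_i\,p(X_j^*\setminus\{e\})\leq\alpha_i\,p(X_j)$.
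\end{proof}

\paragraph{WEFX and fPO Properties.}
Both guarantees can now be read off.

\begin{lemma}
\label{lem: WEFX}
The allocation $X^*$ is WEFX and fPO.
\end{lemma}

\begin{proof}
Fix $i,j\in N$ and $e\in X_j^*$, and take $(X,p,\alpha)$ as in Lemma~\ref{lem: last round}. Then
\[
\frac{v_i(X_j^*\setminus\{e\})}{w_j}
\leq\alpha_i\cdot\frac{p(X_j)}{w_j}
\leq\alpha_i\cdot\frac{p(X_i)}{w_i}
=\frac{v_i(X_i)}{w_i}
\leq\frac{v_i(X_i^*)}{w_i}.
\]
The four steps use, in order, Lemma~\ref{lem: last round}, the choice of $j$ as a least spender, Eq.~\eqref{eq: equilibrium}, and Observation~\ref{obs: transfer}. So $X^*$ is WEFX. It is fPO by Lemma~\ref{lem: fPO}, applied to the final state.
\end{proof}

\paragraph{The Running Time of Algorithm~\ref{alg: main}.}
We count the two kinds of rounds separately.

\begin{lemma}
\label{lem: time}
Algorithm~\ref{alg: main} stops after at most $n+m$ rounds, each of which takes $O(nm)$ time.
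\end{lemma}

\begin{proof}
Each transfer round reduces the number of free goods by one, so there are at most $m$ of them. Each price-rise round lowers $\alpha_\ell$ from $k$ to $1$ by Observation~\ref{obs: rise}, and rates never increase, so there are at most $n$ of them. A round consists of finding a least spender, searching a graph with $O(nm)$ edges once, and making $O(n+m)$ updates.
\end{proof}

The only numbers computed are ratios $(x+ky)/w_i$ with integers $0\leq x,y\leq m$. For rational inputs, the running time is therefore also polynomial in the bit length.

\paragraph{Maintenance of the Invariant.}
It remains to verify Invariant~\ref{inv: equilibrium}. Of the statements above, we use only Observation~\ref{obs: rise}.

\begin{lemma}
\label{lem: invariant}
Invariant~\ref{inv: equilibrium} holds initially and is preserved by every round.
\end{lemma}

\begin{proof}
Initially the bundles are empty, all prices are $1$, and $v_i(e)\leq k=\alpha_i$. A transfer round changes no price or rate and creates no free good, and each moved good satisfies $v_{i_r}(e_r)=\alpha_{i_r}p(e_r)$ because $i_r\to e_r$ is an edge.

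Consider a price-rise round. The set $C$ contains no free good, so free goods keep price $1$. We check \eqref{eq: equilibrium} for each agent $i$.

If $i\notin C$, then no good of $X_i$ is in $C$, since each has an edge to $i$. Her rate and the prices of her goods are thus unchanged, and other prices do not fall. So \eqref{eq: equilibrium} still holds for her.

If $i\in C$, then her rate drops from $k$ to $1$ by Observation~\ref{obs: rise}. Any good $e$ with $v_i(e)=k$ either had price $k$ already or lies in $C$ through the edge $i\to e$. The new prices therefore satisfy $v_i(e)\leq p(e)$ for all $e$, with equality when $v_i(e)=k$. Every $e\in X_i$ does have $v_i(e)=k$, because before the round it satisfied \eqref{eq: equilibrium} with equality at rate $k$.
\end{proof}

Lemmas~\ref{lem: WEFX}, \ref{lem: time} and~\ref{lem: invariant} together prove Theorem~\ref{thm: WEFX}.

\section{WEQX and fPO Allocations}
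\label{sec: WEQX}

The rule in line~\ref{line: select} was used only once, in the displayed chain in the proof of Lemma~\ref{lem: WEFX}. Everything else in Section~\ref{sec: WEFX} holds however $\ell$ is chosen.

\begin{proof}[Proof of Theorem~\ref{thm: WEQX}]
Change line~\ref{line: select} so that $\ell$ minimizes $v_\ell(X_\ell)/w_\ell$. The time bound and fPO are unaffected. Fix $i,j\in N$ and $e\in X_j^*$, and take $(X,p,\alpha)$ as in Lemma~\ref{lem: last round}. Applying that lemma to the valuation of $j$ herself, we get
\[
\frac{v_j(X_j^*\setminus\{e\})}{w_j}
\leq\frac{\alpha_j\,p(X_j)}{w_j}
=\frac{v_j(X_j)}{w_j}
\leq\frac{v_i(X_i)}{w_i}
\leq\frac{v_i(X_i^*)}{w_i}.
\]
The last two inequalities come from the new rule and from Observation~\ref{obs: transfer}.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

For values in $\{1,k\}$, both algorithmic theorems of Liu and Zhang \cite{LZ26} follow from one augmenting-path procedure with at most $n+m$ rounds. Its output is fPO whatever the order of turns. Ordering turns by weighted spending makes the output WEFX, and ordering them by weighted utility makes it WEQX.

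\paragraph{Future Directions.} Our proof relies on $k$ being common to all agents, since this is what lets a good stay with its owner after a single price rise. It would be interesting to know whether a comparison at past prices can also shorten the proof of \cite{DI26} for personalized values, or extend it to unequal weights.

\appendix

\section{An Example}
\label{sec: example}

The instance of \cite{LZ26} on which the algorithm of \cite{GM21} fails shows why Lemma~\ref{lem: last round} looks back in time. It has two agents of equal weight, whose values for $e_1,\ldots,e_5$ are $(5,5,5,1,1)$ and $(1,1,1,1,5)$. One run of Algorithm~\ref{alg: main} is the following.
\begin{center}
\begin{tabular}{c c l c}
\hline
Round & $\ell$ & Action & $(p(X_1),p(X_2))$ afterwards\\
\hline
1 & 1 & takes $e_1$ & $(1,0)$\\
2 & 2 & takes $e_5$ & $(1,1)$\\
3 & 1 & takes $e_2$ & $(2,1)$\\
4 & 2 & the price of $e_5$ rises & $(2,5)$\\
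5 & 1 & takes $e_3$ & $(3,5)$\\
6 & 1 & the prices of $e_1,e_2,e_3$ rise & $(15,5)$\\
7 & 2 & takes $e_4$ & $(15,6)$\\
\hline
\end{tabular}
\end{center}
The final prices do not certify fairness: any two goods of agent $1$ cost $10$, while agent $2$ spends only $6$. At the start of round $5$, however, the same two goods cost $2$ and agent $2$ spends $5$. This is the comparison that the proof makes.

\section{Binary Valuations}
\label{sec: binary}

For additive valuations with $u_i(e)\in\{0,1\}$, Neoh and Teh \cite{NT25} gave a polynomial-time algorithm for WEFX and PO. For completeness, we show that a variant of Algorithm~\ref{alg: main} finds a WEFX and fPO allocation in this case too, within the same time bound as before.

Set aside the set $Z$ of goods that everyone values at $0$. Run the algorithm on the other goods with $v_i(e)=1+u_i(e)$ and $k=2$, choosing $\ell$ as a least spender \emph{among the agents of rate $2$}. There is such an agent, because a free good has price $1$ and someone values it at $2$. When an agent's rate drops to $1$, all her goods get price $2$, as the proof of Lemma~\ref{lem: invariant} shows. From then on she is neither chosen nor reachable, so her bundle stays fixed. By \eqref{eq: equilibrium}, an agent of rate $2$ holds only goods of price $1$ and value $2$. Hence $u_i(X_i^*)=|X_i^*|$ for all $i$. The total utility under $u$ is thus the largest possible, even among fractional allocations, which gives fPO however $Z$ is assigned.

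For WEFX, fix $i,j\in N$ and $e\in X_j^*$, and take $(X,p,\alpha)$ as in Lemma~\ref{lem: last round}. Since $\alpha_j=2$, all goods of $X_j$ have price $1$ under $p$, and so do all goods of $X_j^*$ by Observation~\ref{obs: transfer}. If $\alpha_i=1$, then \eqref{eq: equilibrium} gives $u_i(X_j^*)=0$. If $\alpha_i=2$, then the choice of $j$ gives
\[
\frac{u_i(X_j^*\setminus\{e\})}{w_j}\leq\frac{|X_j|}{w_j}\leq\frac{|X_i|}{w_i}\leq\frac{u_i(X_i^*)}{w_i}.
\]
Finally, give $Z$ to an agent $h$ who minimizes $|X_h^*|/w_h$. This preserves WEFX, because every $i$ has $u_i(X_h^*\cup Z)/w_h\leq|X_h^*|/w_h\leq u_i(X_i^*)/w_i$.

\end{document}
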